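# Lower Bounds for Rolling-Window Cross-Validation of Multiple Subject Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-VAR method of Fisher, Kim, Fredrickson and Pipiras separates common from person-specific dynamics and chooses its penalties by rolling-window cross-validation. This paper proves lower bounds for the tuned estimator. The setting is a stable Gaussian VAR(1) model of fixed dimension, with finitely many types of subject and a majority value for every path. The number of subjects grows first, and the series length $n$ second.

Suppose the adaptive weights are computed once, by least squares on the training period, and the penalty grid reaches the scale $1/n$. Then in every such population, validation selects a nonvanishing fraction of the absent person-specific paths. Even for identical subjects, the excess forecast error stays at least of order $1/n$, however many are pooled. Recomputing the weights in each window removes both defects.

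The standard multi-VAR incurs a different loss. In a two-type population with a vanishing minority, starting validation after one third of the series asymptotically triples the excess forecast error relative to the best penalties. Rescaling the penalties by window length removes this factor.

## Introduction

Intensive longitudinal studies follow many people for a limited number of occasions each. The multi-VAR framework (Fisher et al., 2022) uses the many people to compensate for the few occasions. It writes each transition matrix as a common part plus a unique part and penalizes both. The penalties decide how much is pooled, and they are chosen by rolling-window cross-validation (RWCV). Two questions follow. First, with enough subjects, does RWCV find the right amount of pooling? Second, if it does not, how much can better tuning gain?

### Penalty Selection in Practice

The simulations of Fisher et al. give a reason to ask. When penalties were tuned against the true transition matrices, the adaptive multi-VAR had specificity 0.93. Under RWCV this fell to 0.73, while the standard multi-VAR moved only from 0.78 to 0.75. The authors list the choice of validation method as a problem for future work. Their error bound assumes suitably chosen penalties, as do the sharper rates that Kim et al. (2025) obtain for a related estimator.

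### Foundations of the Present Approach

The multi-VAR builds on the data shared LASSO (Gross & Tibshirani, 2016; Ollier & Viallon, 2017) and the adaptive LASSO (Zou, 2006). Its validation scheme follows Song and Bickel (2011) and Nicholson et al. (2017). For a single VAR, guarantees exist for prescribed penalties (Kock & Callot, 2015) and for plug-in penalties (Kock et al., 2024). For independent data, the cross-validated LASSO has nearly optimal rates (Chetverikov et al., 2021), although tuning the ordinary LASSO for prediction need not select the right variables (Leng et al., 2006).

The closest work is Ballout et al. (2020). They pointed out that adaptive weights are commonly computed from the full sample and then held fixed during cross-validation. They demonstrated the resulting harm on examples and recommended recomputing the weights within each training set. That diagnosis and that remedy are theirs. To my knowledge, no lower bound has been proved for this procedure.

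This paper makes three contributions. First, it proves that the harm persists in long series, for every population described below, and that the remedy works. Second, it identifies the limiting validation criterion exactly in an example. Third, it finds the sharp cost of RWCV for the standard multi-VAR when deviating subjects are rare. The proofs use Gaussian integration by parts, as in covariance penalties (Stein, 1981; Efron, 2004), and the balance between bias and Gaussian tails familiar from sparse means (Donoho et al., 1992).

## Estimating Multiple Subject Vector Autoregressive Models

Subject $k=1,\dots,K$ is observed at times $0,\dots,n$ and follows the stationary $d$-variate model

$$X^{(k)}_s=\Phi_kX^{(k)}_{s-1}+\varepsilon^{(k)}_s,\qquad \varepsilon_s^{(k)}\ \text{i.i.d. } N(0,\Sigma_k).\tag{1}$$

Write $\Gamma_k$ for the stationary covariance matrix.

### The Standard and Adaptive Estimators

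Using the first $t$ transitions, the multi-VAR minimizes

$$\frac1t\sum_{k=1}^K\sum_{s=1}^t\big\|X_s^{(k)}-(M+\Delta_k)X_{s-1}^{(k)}\big\|^2+\lambda_1\sum_{i,j}\omega_{ij}|M_{ij}|+\lambda_2\sum_{k,i,j}\nu_{k,ij}|\Delta_{k,ij}|.\tag{2}$$

Take any minimizer and put $\hat\Phi_{k,t}=\hat M+\hat\Delta_k$. The standard version has unit weights. The adaptive version starts from individual least-squares estimates $\tilde\Phi_k$ and their entrywise median $\tilde M$, and uses

$$\omega_{ij}=1/|\tilde M_{ij}|,\qquad \nu_{k,ij}=1/|\tilde\Phi_{k,ij}-\tilde M_{ij}|.$$

Throughout, $0\cdot\infty=0$. Call the weights *frozen* if $\tilde\Phi_k$ always uses all $n$ transitions, and *refitted* if it uses only the first $t$. The description of RWCV in Fisher et al. does not say which is intended, so both are treated.

### Selection of the Penalty Parameters

Let $n_1/n\to a\in(0,1)$. Fisher et al. use $a=1/3$. RWCV minimizes

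$$\mathrm{CV}=\frac1K\sum_{k=1}^K\sum_{t=n_1}^{n-1}\big\|X^{(k)}_{t+1}-\hat\Phi_{k,t}X^{(k)}_t\big\|^2,\tag{3}$$

and the selected pair is then used with $t=n$. Any pair within $1/K$ of the infimum may be selected. The candidates are all pairs with $0\le\lambda_1\le K\lambda_2$ and

$$\lambda_2=2\ell/n,\ \ \ell\in\mathcal L\quad\text{(adaptive)},\qquad \lambda_2=2\ell/\sqrt n,\ \ \ell\ge1\quad\text{(standard)}.$$

Here $\mathcal L\subset(0,\infty)$ is any fixed closed set that is bounded away from zero and unbounded above, such as a geometric grid. The candidates therefore run from the noise level up to complete pooling.

## Performance Evaluation

### Design

The subjects are independent. The pairs $(\Phi_k,\Sigma_k)$ are drawn from a fixed distribution on finitely many *types*, each with spectral radius below one and positive definite innovation covariance. There is a common matrix $\mu$ such that

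$$P(\Phi_{k,ij}=\mu_{ij})>1/2\quad\text{for every } i,j.\tag{4}$$

The unique paths of subject $k$ are the nonzero entries of $\Phi_k-\mu$. Every subject may have some.

The dimension $d$ is fixed. The notation $Y\rightsquigarrow y$ means that there are constants $\eta_n\to0$ such that, for each large $n$, $\limsup_{K\to\infty}|Y-y|\le\eta_n$ almost surely.

### Outcome Measures

Let FP be the fraction of the zero entries of $\Phi_1-\mu,\dots,\Phi_K-\mu$ that are nonzero in the final $\hat\Delta_1,\dots,\hat\Delta_K$. This is one minus the specificity for unique paths. Let FN be the fraction of nonzero entries that are missed, with $\mathrm{FN}=0$ if there are none. Given the training data, the excess one-step mean squared forecast error is

$$\mathrm{EFE}=\frac1K\sum_{k=1}^K\big\|(\hat\Phi_{k,n}-\Phi_k)X_n^{(k)}\big\|^2 .$$

The benchmark for $n\,\mathrm{EFE}$ is

$$r_0=E\sum_{i,j}\Sigma_{k,ii}\,1\{\Phi_{k,ij}\ne\mu_{ij}\},$$

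its limit for least squares when $\mu$ and the positions of the unique paths are known.

### Results for the Adaptive multi-VAR

**Theorem 1 (frozen weights).** *For every population in the design, every $a\in(0,1)$ and every $\mathcal L$, there are $c,C,n_0>0$ such that for each $n\ge n_0$, RWCV with frozen weights almost surely satisfies*

$$\limsup_{K\to\infty}n\hat\lambda_2\le C,\qquad \liminf_{K\to\infty}\mathrm{FP}\ge c,\qquad \liminf_{K\to\infty}n\,\mathrm{EFE}\ge r_0+c .$$

For identical subjects, complete pooling has $\mathrm{EFE}\to0$ as $K\to\infty$. Theorem 1 says that RWCV rejects this solution, invents individual differences, and keeps an error of at least $c/n$. The next result shows that neither the estimator nor the forecasting objective forces this outcome.

**Theorem 2 (refitted weights).** *Under the same assumptions, RWCV with refitted weights satisfies*

$$\mathrm{FP}\rightsquigarrow0,\qquad \mathrm{FN}\rightsquigarrow0,\qquad n\,\mathrm{EFE}\rightsquigarrow r_0 .$$

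The two procedures choose from the same family of final fits. They differ only in the validation score.

### Results for the Standard multi-VAR

Suppose a subject has type $(\mu,\Sigma)$ with probability $1-\rho$, and a second type with a different transition matrix with probability $\rho$. Call RWCV *rescaled* if both penalties are multiplied by $\sqrt{n/t}$ in window $t$.

**Theorem 3.** *There is a constant $b_0>0$, depending only on the two types, with the following property. Let $K\to\infty$, then $n\to\infty$, then $\rho\to0$. The almost sure upper and lower limits of*

$$\frac{n\,\mathrm{EFE}}{b_0\,\rho\log(1/\rho)}$$

*for the standard multi-VAR equal $1$ for the best candidate penalties, $1/a$ for RWCV, and $1$ for rescaled RWCV.*

For $a=1/3$, better tuning thus gains a factor of three in this limit, and no candidate gains more. The loss is set by the shortest window, whose noise the selected penalty must suppress.

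## An Illustrative Example

Suppose all subjects have one type, with diagonal $\Gamma_k$ and unit innovation variances. Independent AR(1) components are an example. For a standard Brownian motion $\mathbb B$, define

$$f(\ell)=\int_a^1E\left[\left\{\Big(\frac{|\mathbb B_u|}{u}-\frac{\ell}{|\mathbb B_1|}\Big)^2-\frac{2\ell\,\mathrm{sgn}(\mathbb B_u\mathbb B_1)}{\mathbb B_1^2}\right\}1\{|\mathbb B_u\mathbb B_1|>u\ell\}\right]du.\tag{5}$$

**Theorem 4.** *In this example, use frozen weights and $\mathcal L=[\ell_0,\infty)$ with $0<\ell_0\le1$. Let $\hat\ell=n\hat\lambda_2/2$. Then $\operatorname{dist}(\hat\ell,\arg\min_{\mathcal L}f)\rightsquigarrow0$. With $\xi$ an independent standard normal variable,*

$$\mathrm{FP}-P_\xi(\xi^2>\hat\ell)\rightsquigarrow0,\qquad n\,\mathrm{EFE}-d^2E_\xi\big(|\xi|-\hat\ell/|\xi|\big)_+^2\rightsquigarrow0 .$$

*If $a\ge1/3$, every minimizer is at most $6.5$, so the limiting false positive rate exceeds $0.01$.*

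The function $f$ depends on neither $d$ nor $\mu$, and the final fit behaves like the nonnegative garrote (Breiman, 1995). The bound $0.01$ is conservative. A rough numerical evaluation, which is not part of the theorem, puts the minimizer near $2.9$ for $a=1/3$. This corresponds to about 9% false positives.

Formula (5) also displays the mechanism. The first term is the real cost of a false path. The second is a spurious reward, earned because the weight has already seen the observation being forecast. For large $\ell$, a false path barely clears its threshold and costs order $1/\ell$, while its reward is of order one. Admitting a few false paths therefore looks better than admitting none. Lemma 6 proves this for general populations.

## Discussion

Preserving the order of observations does not by itself make rolling validation reliable. Frozen weights carry later observations into earlier windows, and a constant penalty is calibrated to the shortest window. More subjects cure neither problem. In the settings studied here, a small change to the validation loop cures each.

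The results have limits. They concern Gaussian VAR(1) models of fixed dimension, least-squares initial estimates, a shared $\lambda_2$, and the stated order of limits. A grid kept far above the noise level is not covered. The factor three is a limit for rare heterogeneity and is not a numerical prediction for ten or twenty subjects. Theorem 1 agrees with the loss of specificity reported by Fisher et al., but it does not establish what caused that loss. Dimensions comparable to $n$ and LASSO initial estimates remain open.

## Appendix

**Notation.** Problem (2) separates over rows. Fix row $i$ and a generic subject, and let expectations include the subject's type. Write $\mu$, $M$ and $D$ for the $i$th rows of $\mu$, $M$ and $\Phi_k-\mu$, viewed as columns. Put $S=\operatorname{supp}D$, $N=S^c$, $\sigma^2=\Sigma_{ii}$ and

$$H=H_t=\frac1t\sum_{s=1}^tX_{s-1}X_{s-1}',\qquad U=U_t=\frac{\sqrt n}{t}\sum_{s=1}^t\varepsilon_{s,i}X_{s-1}.$$

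Let $Z=H_n^{-1}U_n$ for frozen weights and $Z=H_t^{-1}U_t$ for refitted weights. Let $\zeta$ be the entrywise median across subjects of $Z+\sqrt nD$. Define

$$m=\sqrt n(M-\mu),\quad \tau=m-\sqrt nD,\quad z=Z+\sqrt nD-\zeta,\quad \beta_j=\sqrt n\lambda_1\omega_{ij}/K .$$

The thresholds are $w_j=\ell/|z_j|$ in the adaptive case and $w_j=\ell$ in the standard case. Given $m$, the subject's estimation error multiplied by $\sqrt n$ is the minimizer $e$ in

$$q=\min_e\Big\{\|e-H^{-1}U\|_H^2+2\sum_jw_j|e_j-\tau_j|\Big\},\tag{A1}$$

where $\|x\|_H^2=x'Hx$. The fitted $m$ minimizes the average of $q$ over subjects plus $\sum_j\beta_j|\sqrt n\mu_j+m_j|$. The scaled unique effect is $\delta=e-\tau$. Put $g=U-He$ and $R=U-H\tau$. The optimality conditions are

$$|g_j|\le w_j,\qquad g_j=w_j\operatorname{sgn}\delta_j\ \text{ if }\delta_j\ne0.\tag{A2}$$

Constants $c,C$ may change from line to line. So may $W$, which denotes a nonnegative random variable whose moments of each fixed order are bounded for large $n$, uniformly in the window.

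**Moments.** Stability and Gaussianity give $\|H\|+\|U\|+\|X_t\|\le W$. To bound $H^{-1}$, note that the spectral density is bounded below. The $t\times d$ data matrix is therefore distributed as a matrix of independent $N(0,c)$ entries plus an independent matrix. Projecting out the columns of the latter shows that $tH$ dominates $c$ times a Wishart matrix with $t-d$ degrees of freedom. Hence $\|H^{-1}\|+\|Z\|\le W$.

Given the type, if $t/n\to u$ then $H\to\Gamma$ in probability. By the martingale central limit theorem, $(uU_t,U_n)$ converges in law to the values at times $u$ and $1$ of a Brownian motion with covariance $\sigma^2\Gamma$.

It follows that $Z_j+\sqrt nD_j$ converges in law on the extended real line. By (4), more than half of its limiting mass is a Gaussian mixture. Its population medians therefore have a finite limit. In particular, if $\mu_j\neq0$, the adaptive weight $\omega_{ij}$ tends to $1/|\mu_j|$ in every window as $K\to\infty$ and then $n\to\infty$.

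**Lemma 1 (one subject).** *In (A1), $\delta=0$ if and only if $|R_j|\le w_j$ for all $j$. Moreover,*

$$\|\delta\|\le\|H^{-1}\|\sum_j(|R_j|-w_j)_+,\qquad \|g\|_{H^{-1}}^2\le q\le\|R\|_{H^{-1}}^2.\tag{A3}$$

*Both $e$ and $q$ are continuous in $(H,U,\tau,w)$, including at infinite thresholds. The function $q$ is convex in $\tau$, with gradient $-2g$. For two adaptive problems with the same $\tau$ and $\ell$,*

$$\|e-\tilde e\|\le\|\tilde H^{-1}\|\Big\{\|U-\tilde U\|+\|H-\tilde H\|\,\|e\|+\frac{\max(\|g\|,\|\tilde g\|)^2}{\ell}\|z-\tilde z\|\Big\}.\tag{A4}$$

*For standard problems the last term is absent.*

*Proof.* The first claim is (A2). The same conditions give $\delta'H\delta\le\sum_j|\delta_j|(|R_j|-w_j)_+$. Together with the trial point $e=\tau$, this proves (A3). Convexity and the gradient formula hold because $q$ is the infimal convolution of a positive definite quadratic and a convex function.

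Truncating all thresholds at $\varrho=\max(\|g\|,\|\tilde g\|)$ preserves (A2) for both problems. With truncated thresholds, monotonicity of subgradients gives $(g-\tilde g)'(e-\tilde e)\ge-\|w-\tilde w\|\|e-\tilde e\|$. Substitute

$$g-\tilde g=U-\tilde U-(H-\tilde H)e-\tilde H(e-\tilde e).$$

Since $x\mapsto\min(\ell/|x|,\varrho)$ has Lipschitz constant at most $\varrho^2/\ell$, (A4) follows. The same argument applied to $\delta$, with $R$ in place of $U$, gives continuity of $e$. Finally, $q=\|g\|_{H^{-1}}^2+2g'\delta$. ∎

**Many subjects.** For nonrandom $(m,\ell,\zeta)$, define

$$Q(m)=Eq,\qquad A_t=\sum_iE(X_t'e)^2,\qquad B_t=\sqrt n\sum_iE(\varepsilon_{t+1,i}X_t'e).$$

**Lemma 2.** *Fix a large $n$. Almost surely, every sequence of candidates with $K\to\infty$ has a subsequence along which $\ell$, $\zeta$, $\beta$ and $m$ converge in every row and window. Only $\ell$ and the $\beta_j$ can have infinite limits. Call these limits a configuration. The limit $m$ minimizes $Q(m)+\sum_j\beta_j|\sqrt n\mu_j+m_j|$, and*

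$$\mathrm{CV}-\frac1K\sum_{k,t}\|\varepsilon_{t+1}^{(k)}\|^2\to\mathcal C=\frac1n\sum_{t=n_1}^{n-1}(A_t-2B_t),\qquad n\,\mathrm{EFE}\to A_n .$$

*The empirical law of the type, $\delta$ and $(g_j/w_j)_j$ converges weakly. Every configuration has $\|m\|\le C\sqrt n$ and $\|e\|\le W\sqrt n$. In the adaptive case,*

$$\|m\|^2\le C\min(\ell,n),\qquad \|e\|^2+\|g\|^2\le W\min(\ell,n).\tag{A5}$$

*Proof.* Limit points of sample medians are population medians, so $\zeta$ is eventually bounded. Choose $j$ maximizing $|m_j|$. With probability at least $1/4$, $D_j=0$ and $\|H^{-1}\|$, $\|H^{-1}U\|$ and $|z_j|$ are all at most $C$. On this event, for large $|m_j|$, either $|e_j-(H^{-1}U)_j|$ or $|e_j-m_j|$ exceeds $|m_j|/3$. Thus

$$Q(m)\ge c\min(\|m\|^2,\ell\|m\|)\quad\text{when }\|m\|\ge C.\tag{A6}$$

The same bound eventually holds for the sample average of $q$. Comparison with $M=0$ then bounds the fitted $m$ for fixed $n$.

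Thus $(m,\ell,\zeta)$ lies in a compact set, once $\ell=\infty$ is included. Averages of i.i.d. functions that are continuous on a compact set and have an integrable envelope converge uniformly, almost surely (Jennrich, 1969). Lemma 1 supplies continuity and envelopes, which proves the convergence statements. The minimizing property passes to the limit by lower semicontinuity of the penalty.

In the standard case, the trial points $e=\tau$ and $e=H^{-1}U$ give $Q(m)\le Q(-\sqrt n\mu)\le C\min(n,\ell\sqrt n)$. Now apply (A6) and (A3).

In the adaptive case, try $\delta=0$, and also $\delta_S=z_S$ with $\delta_N=0$. These give

$$q\le W(n+\|m\|^2),\qquad q\le W(1+\|m\|^2)+2d\ell .$$

Also $\beta_j\le C\ell/\sqrt n$ when $\mu_j\ne0$. Comparison with $M=0$ and with $M=\mu$ yields $Q(m)\le C\min(\ell,n)$. Then (A6) and (A3) give (A5). ∎

Put $\beta^+=\sum_{j:\mu_j\ne0}\beta_j$. Optimality of $m$ and convexity of $Q$ imply

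$$y'\nabla Q(y)\le\beta^+\|y\|\ \text{ for }y\text{ on the segment }[0,m],\qquad \beta^+\le\sqrt d\,\|\nabla Q(m)\|\ \text{ if }\|m\|\le1.\tag{A7}$$

From now on $n\to\infty$ along an arbitrary sequence of configurations, with subsequences taken as needed. Since the sequence is arbitrary, the resulting constants and thresholds for $n$ are nonrandom.

**Lemma 3 (forecast terms).** *Uniformly over configurations and windows, and for each type,*

$$\{E(X_t'e)^2\}^{1/2}=\{Ee'\Gamma e\}^{1/2}+o(1).$$

*For standard or refitted weights, $B_t=0$. For frozen weights, $|B_t|\le\sum_iE(W\|g\|^2/\ell)\le C$.*

*Proof.* Replace the innovations within $n^{1/4}$ of time $t$ by independent copies. In every fixed $L^p$ norm, this changes $H$ by $O(n^{-3/4})$ and changes $U$ and $Z$ by $O(n^{-1/4})$. By (A4) and Lemma 2, it changes $e$ by $o(1)$ in $L^2$. Up to an error exponentially small in $n^{1/4}$, $X_t$ is a function of the removed innovations. Given the type, that function is independent of the modified $e$. This proves the first claim.

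Without frozen weights, $\varepsilon_{t+1}$ has conditional mean zero given $X_t'e$. With frozen weights, $X_t'e$ depends on $\varepsilon_{t+1}$ only through $Z$, and it is locally Lipschitz by (A4). Let $\partial$ differentiate with respect to $\varepsilon_{t+1}$ in the direction $\Sigma_{\cdot i}$. Gaussian integration by parts gives

$$\sqrt nE(\varepsilon_{t+1,i}X_t'e)=E(X_t'\sqrt n\,\partial e).\tag{A8}$$

For $s>t$ we have $\partial X_s=\Phi^{s-t-1}\Sigma_{\cdot i}$, so $\|\partial H_n\|\le W/n$. Differentiating $Z=H_n^{-1}U_n$ gives

$$\sqrt n\,\partial Z=H_n^{-1}(\sigma^2X_t+Y_t)+O(W/\sqrt n),\qquad Y_t=\sum_{s=t+2}^n\varepsilon_{s,i}\Phi^{s-t-2}\Sigma_{\cdot i}.\tag{A9}$$

By (A4), $\|\partial e\|\le\|H^{-1}\|\|g\|^2\|\partial Z\|/\ell$. Now use (A5). ∎

**Long series.** Let $G=\Gamma_{NN}-\Gamma_{NS}\Gamma_{SS}^{-1}\Gamma_{SN}$, so that

$$e'\Gamma e=(\Gamma e)_S'\Gamma_{SS}^{-1}(\Gamma e)_S+e_N'Ge_N.\tag{A10}$$

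When averaging over types, pad objects indexed by $N$ with zeros. By (4), $EG$ is positive definite.

Given the type, let $\mathbb B$ be a Brownian motion with covariance $\sigma^2G$ and put $V=\mathbb B_u/u$. Put $z^*=G^{-1}\mathbb B_1-\zeta_N$ for frozen weights and $z^*=G^{-1}V-\zeta_N$ for refitted weights, using the limiting median. Let $e^*=m_N+\delta^*$ solve (A1) with

$$(H,U,\tau,w_j)=(G,V,m_N,\ell/|z_j^*|),$$

and let $Q^*(m)$ be the expected minimum. With $I=\operatorname{supp}\delta^*$, define

$$\mathcal D=\sum_{j\in I}\big((G_{II})^{-1}\big)_{jj}\,\frac{\ell\operatorname{sgn}(\delta_j^*z_j^*)}{(z_j^*)^2}.$$

**Lemma 4 (bounded penalties).** *In the adaptive case, suppose $t/n\to u$ and that $\ell$ and $m$ have finite limits. Then $\delta_N$ converges in law to $\delta^*$, $\nabla Q(m)\to\nabla Q^*(m)$, and*

$$A_t\to r_0/u+\sum_iE(e^{*\prime}Ge^*).$$

*For frozen weights and $u<1$, $B_t\to\sum_iE(\sigma^2\mathcal D)$. If $t=n$ or the weights are refitted, then $P(\delta^*\ne0)>0$ and $E(e^{*\prime}Ge^*)>0$.*

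*Proof.* The thresholds on $S$ tend to zero, so $g_S\to0$ in probability. Eliminate $e_S$ from (A2) using $(He)_S=U_S-g_S$. What remains is a problem of the form (A1) on $N$, whose inputs converge in law to those defining $e^*$. Lemma 1 gives convergence in law, and (A5) gives uniform integrability. The limits of $\nabla Q$ and $A_t$ follow from $\nabla Q=-2Eg$, Lemma 3 and (A10).

For frozen weights and $u<1$, the law of $V$ given $z^*$ has a density. Almost surely, therefore, the inequalities in (A2) are strict at all inactive coordinates of the limit. Realize the convergence in law as almost sure convergence. The active set is then eventually $I\cup S$, and the only nonzero block of the Jacobian $J=\partial e/\partial z$ is

$$(H_{I\cup S,I\cup S})^{-1}\operatorname{diag}\{\ell\operatorname{sgn}(\delta_jz_j)/z_j^2\}.$$

Its columns in $S$ vanish in the limit, and its trace tends to $\mathcal D$.

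The replacement argument in Lemma 3 shows that, given the type, $(X_t,Y_t)$ is asymptotically independent of $(U,Z)$. Also $EX_tX_t'=\Gamma$ and $EY_tX_t'=0$. Substituting (A9) into (A8), with uniform integrability from (A5), gives the limit of $B_t$.

In the remaining cases, $z^*=G^{-1}V-\zeta_N$ has full support. When $z^*$ lies near a large multiple of the $j$th coordinate vector, both $|V_j|$ and $|(V-Gm_N)_j|$ exceed $\ell/|z_j^*|+1$. Then $\delta^*\ne0$ and $|(Ge^*)_j|\ge1$. ∎

**Lemma 5 (diverging penalties).** *In the adaptive case, suppose $\ell\to\infty$, with the value $\infty$ allowed. For any sequence of windows,*

$$\liminf\,(A_t-2B_t-r_0n/t)\ge0 .$$

*If this expression tends to zero, then $m\to0$ in every row. In that case also $\ell/\sqrt n\to0$, unless the population has no unique paths.*

*Proof.* Since $B_t$ is bounded, it suffices to treat subsequences with $A_t$ bounded and $t/n\to u$. By Lemma 3, $e$ and $g$ are then bounded in probability. So $\|g\|^2/\ell\to0$ in probability, and $B_t\to0$ by Lemma 3 and (A5).

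For $j\in N$ the threshold diverges, so $e_j=m_j$ with probability tending to one. By (4), $m$ is bounded. For $j\in S$, the number $\delta_j=e_j-m_j+\sqrt nD_j$ has the sign of $D_j$ with probability tending to one. Hence $g_j=(1+o_P(1))\ell/(\sqrt nD_j)$.

Along a subsequence, $m$ converges and $g_S$ converges to a vector $\bar g$ that is nonrandom given the type. Since $(\Gamma e)_S=U_S-\bar g+o_P(1)$, Fatou's lemma and (A10) give

$$\liminf Ee'\Gamma e\ge E\{\sigma^2|S|/u+\bar g'\Gamma_{SS}^{-1}\bar g\}+m'(EG)m .$$

Summing over rows proves all the claims. ∎

**The spurious reward.** Suppose $\nabla Q^*(m)=0$. Since $Q^*(0)\le C$ and (A6) also holds for $Q^*$, $m$ is bounded uniformly in $\ell$ and $u$. Moreover $E(Ge^*)=EV=0$, which gives

$$E(e^{*\prime}Ge^*)=E(\delta^{*\prime}G\delta^*)-m'(EG)m\le E(\delta^{*\prime}G\delta^*).\tag{A11}$$

For frozen weights, let $\theta_i(u)$ be the maximum of $\operatorname{sd}(V_j)\operatorname{sd}(z_j^*)+\sigma^2$ over types and $j\in N$. It is continuous in $u$. Let $\theta$ be its maximum over rows and $u\in[a,1]$.

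**Lemma 6.** *For frozen weights, there is $\eta>0$ such that for all large $\ell$, all $u\in[a,1)$ and every $m$ with $\nabla Q^*(m)=0$,*

$$E(e^{*\prime}Ge^*-2\sigma^2\mathcal D)\le \exp\{-(1+\eta/2)\ell/\theta\}-\exp\{-\ell/\theta_i(u)-C\sqrt\ell\}.$$

*The right side, summed over rows and integrated over $u$, is negative for all large $\ell$.*

*Proof.* Drop the stars, condition on the type, and put $R=V-Gm_N$. The Gaussian variables $R_j$ and $z_j$ have bounded means and covariance $\sigma^2>0$. Let $s_1,s_2$ be their standard deviations. Then $R_jz_j=x_j^2-y_j^2$, where

$$x_j,\ y_j=\tfrac12\sqrt{s_1s_2}\,(R_j/s_1\pm z_j/s_2).$$

These two variables are independent Gaussians with bounded means and variances $(s_1s_2\pm\sigma^2)/2$. Requiring $y_j^2\le C$ and $x_j^2>\ell+C$, for the type and coordinate attaining $\theta_i(u)$, gives

$$P(\delta\ne0)\ge\exp\{-\ell/\theta_i(u)-C\sqrt\ell\}.\tag{A12}$$

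Mills' ratio gives $P(x_j^2>r+s)\le C\exp(-cs)P(x_j^2>r)$ for large $r$ and all $s\ge0$. Conditioning on $y_j$ and integrating in $s$ yields

$$E(R_jz_j-\ell)_+^2\le CP(R_jz_j>\ell)\le CP(\delta\ne0).\tag{A13}$$

Write $(R,z)$ as an affine function of a standard normal vector $\xi\in\mathbb R^{2d}$. Let $\mathcal E=\{\|\xi\|^2\le2(1+\eta)\ell/\theta\}$. The variance of $x_j$ is at most $\theta/2$, and that of $y_j$ is at most $\theta/2-\sigma^2$. For small $\eta$ and large $\ell$, it follows that on $\mathcal E$

$$|R_j|+|z_j|\le C\sqrt\ell,\qquad -(1-c)\ell\le R_jz_j\le(1+2\eta)\ell,$$

with $c,C$ independent of $\eta$. By (A3), on $\mathcal E$,

$$\|\delta\|\le C\ell^{-1/2}\sum_j(R_jz_j-\ell)_+\le C\eta\sqrt\ell.\tag{A14}$$

For an active coordinate, (A2) now gives

$$\ell\operatorname{sgn}(\delta_jz_j)=z_j(R-G\delta)_j\ge-(1-c+C\eta)\ell .$$

Fix $\eta$ so small that the right side exceeds $-\ell$. Every sign in $\mathcal D$ is then positive. Since $\ell/z_j^2\ge c$, we get $\mathcal D\ge c\,1\{\delta\ne0\}$ on $\mathcal E$.

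By (A13) and (A14), $E(\delta'G\delta;\mathcal E)\le(C/\ell)P(\delta\ne0)$. Everywhere, (A2) and (A3) give $\delta'G\delta+|\mathcal D|\le C\|R\|^2$. The chi-square tail of $\|\xi\|^2$ therefore gives

$$E(\delta'G\delta-2\sigma^2\mathcal D)\le-(c-C/\ell)P(\delta\ne0)+C\ell^{C}\exp\{-(1+\eta)\ell/\theta\}.$$

Combine this with (A11) and (A12). For the last claim, some row has $\theta_i(u)\ge\theta/(1+\eta/4)$ on an interval of positive length. The negative term from that interval dominates. ∎

**Proof of Theorem 1.** Choose $\ell^\circ\in\mathcal L$ large enough for Lemma 6, and consider the candidate with $\ell=\ell^\circ$ and $\lambda_1=0$. Its configurations have bounded $m$, $A_t$ and $B_t$, and satisfy $\nabla Q(m)=0$. Apply Lemmas 4 and 6 at $t=\lfloor un\rfloor$. The reverse Fatou lemma gives

$$\limsup\mathcal C<r_0\log(1/a).$$

The selected configurations do at least as well. If their $\ell$ diverged along a subsequence, Lemma 5 would give $\liminf\mathcal C\ge r_0\log(1/a)$. Hence the selected $\ell$ is bounded, and so is $m$ by (A5).

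Now apply Lemma 4 at $t=n$. Every subsequential limit of $A_n$ exceeds $r_0$. The set $\{\delta_N\ne0\}$ is open and has positive limiting probability. The portmanteau theorem, applied first in $K$ and then in $n$, bounds FP away from zero. ∎

**Proof of Theorem 2.** Here $B_t=0$. As $\ell\to\infty$, (A3) shows that $E(\delta^{*\prime}G\delta^*)\to0$, uniformly over $u$ and bounded $m$. Compare with candidates having $\lambda_1=0$ and arbitrarily large fixed $\ell$. By Lemma 4 and (A11), the selected configurations satisfy $\limsup\mathcal C\le r_0\log(1/a)$.

The last claim of Lemma 4 rules out bounded $\ell$, so $\ell\to\infty$. By Lemma 5, some sequence of validation windows has $A_t-r_0n/t\to0$. In those windows $m\to0$. Also $\ell=o(\sqrt n)$ if any unique paths exist.

Next consider any windows, including $t=n$, and any bounded sequence of values of $m$. We claim that $\|e\|\le W$. There are two cases.

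- If $|z_j|\ge\sqrt n|D_j|/2$ for all $j\in S$, then $\|g_S\|\le C$. Since $g_N'\delta_N\ge0$, we have $g'(e-m)\ge-C\|e-m\|$. Thus $\|e-m\|\le\|H^{-1}\|(\|U-Hm\|+C)$.
- Otherwise $\sqrt n\le C\|Z-\zeta\|$. Then $\|\tau\|+\|R\|\le W$, and (A3) applies.

Consequently $g_S\to0$ and $g_j/w_j\to0$ for $j\in N$, both in probability. If $m\to y$, then

$$\nabla Q(m)\to2(EG)y,\qquad Ee'\Gamma e-E(\sigma^2|S|)\,n/t\to y'(EG)y.\tag{A15}$$

In the windows found above, (A7) and (A15) give $\beta^+\to0$. The weights entering $\beta^+$ have the same positive limits in all windows, so $\beta^+\to0$ at $t=n$ too.

If the final $m$ stayed away from zero, apply the first part of (A7) to a point of fixed small norm on $[0,m]$. This contradicts (A15). Hence $m\to0$ and $A_n\to r_0$.

A false path lies in the closed set $\{|g_j|/w_j=1\}$, whose probability vanishes. For $j\in S$, $\delta_j/\sqrt n\to D_j\ne0$ in probability. These facts prove the claims for FP and FN. ∎

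**Proof of Theorem 3.** Let $\Gamma^0$ and $\Gamma^1$ be the stationary covariances of the majority and minority types. Put $v=\max_{i,j}\Sigma_{ii}\Gamma^0_{jj}$. For row $i$ of the minority type, let $h_i$ minimize

$$h'\Gamma^1h+2\sum_{j\in S}\operatorname{sgn}(D_j)h_j+2\sum_{j\in N}|h_j| .$$

Then $b=\sum_ih_i'\Gamma^1h_i>0$, because $(\Gamma^1h_i)_j=-\operatorname{sgn}D_j$ on $S$. We show that $b_0=2bv$ works.

Put $L=\log(1/\rho)$. Given the order of limits, we may let $\rho\to0$ with $n$ so large that all errors vanishing as $n\to\infty$ for fixed $\rho$ are $o(\rho)$. The constants in Lemmas 2 and 3 are uniform for $\rho\le1/4$.

Let $\kappa_t=1$ and $\alpha=a$ for RWCV. Let $\kappa_t=\sqrt{n/t}$ and $\alpha=1$ for rescaled RWCV. Put $\ell_t=\kappa_t\ell$ and $\bar\kappa=n^{-1}\sum_t\kappa_t^2$. Now let $m$ collect all rows, and sum $\beta^+$ over rows. By Lemma 3, $A_t$ may be replaced by $(1-\rho)A_t^0+\rho A_t^1$, where $A_t^0$ and $A_t^1$ equal $\sum_iEe'\Gamma e$ for the two types. Define

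$$\psi(x)=E(|\xi|-x)_+^2,\qquad \psi_t=\psi\big(\ell_t\sqrt{t/(nv)}\big),$$

for standard normal $\xi$. Then $\log\psi(x)\sim-x^2/2$. Four estimates are needed.

(i) For majority subjects, (A2) gives $\|He\|\ge(\|U\|_\infty-\ell_t)_+$, and (A3) gives an upper bound on $\|e-m\|$. The largest limiting variance of an entry of $U$ is $nv/t$. Hence

$$c\psi_t-o(\rho)\le A_t^0\le C\psi_t+C\|m\|^2+o(\rho).$$

(ii) In each row, either $e=\tau$ or $\|U-He\|_\infty=\ell_t$. Restrict to an event of probability at least $1/2$ on which $H$ and $U$ are bounded. For $\ell_t\ge C$ this gives $A_t^0\ge c\min(\|m\|,\ell_t)^2$. If also $\|m\|\le1$, it gives $A_t^1\ge c\min(n,\ell_t^2)$.

(iii) Suppose $\|m\|\le1$ and $\ell_t\le L$. As $n\to\infty$, the minority's penalty on $S$ becomes the linear function $2\ell_t\sum_{j\in S}\operatorname{sgn}(D_j)e_j$, up to a constant. At $U=0$ and $m=0$, the limiting minimizer is $\ell_th_i$. By the monotonicity argument of Lemma 1, it moves by at most $C(\|U\|+\|m\|)$ for other values. Thus $|A_t^1-b\ell_t^2|\le C\ell_t$.

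(iv) Suppose $C\le\ell_t\le L$. With probability bounded below, a majority subject has $\delta=0$ for all $\|m\|\le1$. So $Q$ is strongly convex on the unit ball. Its gradient is Lipschitz by the argument of Lemma 1. At zero, the majority's contribution to the gradient vanishes in the limit by symmetry, and the minority's is at most $C\rho L$. By (A7),

$$\min(\|m\|,1)\le C(\rho L+\beta^+),\qquad \beta^+\le C(\rho L+\|m\|)\ \text{ if }\|m\|\le1 .$$

Now try $\lambda_1=0$ and $\ell^2=(1+\eta)2vL/\alpha$. Then $\psi_t=o(\rho)$ in every window. Using (i), (iii) and (iv), and letting $\eta\downarrow0$, the selected configuration satisfies

$$\mathcal C\le(1+o(1))\,\bar\kappa\,b\rho\,2vL/\alpha.\tag{A16}$$

For this configuration, (i) forces $\ell^2\ge(1-o(1))2vL/\alpha$. For ordinary RWCV, this uses the windows with $t/n\le a+\eta$, followed by $\eta\downarrow0$. By (ii), $\|m\|\le1$ outside a fraction $O(\rho L)$ of windows, and then $\ell^2=O(L)$. Estimate (iii) gives

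$$\mathcal C\ge(1-o(1))\,\bar\kappa\,b\rho\,\ell^2+\frac1{2n}\sum_tA_t^0 .$$

Comparison with (A16) shows that $\ell^2\sim2vL/\alpha$ and $n^{-1}\sum_tA_t^0=o(\rho L)$.

By (i) and (ii), some validation window has $\psi_t+\|m\|^2=o(\rho L)$. Both schemes have $\psi_n\le\psi_t$, and $\beta^+$ changes by a bounded factor between windows. So (iv) and (i) give $A_n^0=o(\rho L)$, and (iii) gives $A_n\sim2bv\rho L/\alpha$.

Choosing the best candidate amounts to using the single window $t=n$. The same argument then applies with $\alpha=\bar\kappa=1$. ∎

**Proof of Theorem 4.** The selected $\ell$ is bounded by Theorem 1, so $\beta^+\to0$. The limiting median is zero, which makes $Q^*$ even. It is also strictly convex near zero, because $\delta^*$ vanishes for all small $m$ with positive probability. By (A7), every limit of $m$ is zero.

Lemma 4 now applies coordinate by coordinate, and the factors $\Gamma_{jj}$ cancel. It gives $\mathcal C\to d^2f(\ell)$ at the limiting $\ell$. Comparison with each fixed candidate shows that this limit minimizes $f$.

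At $t=n$, each $\sqrt{\Gamma_{jj}}\,e_j$ converges in law to $\operatorname{sgn}(\xi)(|\xi|-\ell/|\xi|)_+$. This gives the formula for EFE. Similarly, $|g_j|/w_j$ converges in law to $\min(\xi^2/\ell,1)$. The open set $\{\delta_j\ne0\}$ and the closed set $\{|g_j|/w_j=1\}$ containing it thus have the same limiting probability $P(\xi^2>\ell)$. This gives the formula for FP.

It remains to bound the minimizers. Let $f_u(\ell)$ be the integrand in (5). For $y>0$, let $\phi_\pm(y)$ be the density of the measure $E[\mathbb B_1^{-2};\ \pm\mathbb B_u\mathbb B_1/u\in dy]$. Substituting $\mathbb B_1^2=y\sqrt u\exp(-x)$ in the bivariate normal density gives

$$\phi_\pm(y)=\frac{\exp\{\pm uy/(1-u)\}}{\pi y\sqrt{1-u}}\,K_1\Big(\frac{\sqrt u\,y}{1-u}\Big),$$

where $K_1$ is the modified Bessel function. Differentiation yields

$$\tfrac12f_u'(\ell)=\ell(\phi_+-\phi_-)(\ell)-\int_\ell^\infty\{(y-\ell)(\phi_++\phi_-)+\phi_+-\phi_-\}\,dy .$$

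The function $\sqrt x\exp(x)K_1(x)$ is decreasing, because it is proportional to $\int_0^\infty \exp(-s)\sqrt{s(1+s/(2x))}\,ds$. Put $\gamma=1+\sqrt3$. For $u\ge1/3$ and $x\ge0$, it follows that

$$\phi_-(y)\le \exp(-y)\,\phi_+(y),\qquad \phi_+(\ell+x)\le\phi_+(\ell)\exp(-x/\gamma)(1+x/\ell)^{-3/2}.$$

Use $(1+x/\ell)^{3/2}\ge1+3x/(2\ell)$, and apply Jensen's inequality to the concave function $(1+x)/(\ell+3x/2)$. For $\ell\ge6.5$,

$$\frac{f_u'(\ell)}{2\ell\phi_+(\ell)}\ge1-\exp(-\ell)-\{1+\exp(-\ell)\}\frac{\gamma(1+\gamma)}{\ell+3\gamma/2}>0,$$

since the last fraction is below $0.963$ and $\exp(-\ell)<0.002$. Thus $f$ is strictly increasing on $[6.5,\infty)$. Finally, $P(\xi^2>6.5)>0.01$. ∎
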